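# Markov Predictors and Fast-Sampling Stability in Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast solvers allow model predictive control (MPC) to update its input much more often than the step of its prediction model. The usual stability proof is then unavailable, because a plan cannot be shifted by a fraction of a step. We determine which prediction models remain stable in this regime whatever the cost. The plant is linear and controllable, and the predictor is a nondegenerate one-step scheme with a terminal equality or a nondegenerate collocation scheme. We prove that unconstrained, fast-sampled MPC is stable for every smooth strongly convex stage cost, on any number of coupled copies of the plant, if and only if the predictor is given by the generator of a Markov chain for which the cost weights are subinvariant. Among the one-step schemes only forward Euler qualifies, and it does so on every grid. Exact discretization fails unless it reduces to an Euler step. We also treat arbitrary time-invariant linear predictors with $N$ nodes. If such a predictor preserves feasibility for all polytopic constraints on copies of the double integrator, it overestimates the braking distance by a factor of at least $1+1/N$ in the fast-sampling limit, and this factor is sharp. Finally, given an exact model and a feasible initial plan, the Markov structure lets a single-step primal-dual controller satisfy its constraints at all sampling instants without dissipativity of the plant.

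## 1 Introduction

The computational load of MPC depends on the number of prediction nodes, while its reaction time depends on the sampling period. It is therefore attractive to predict on a coarse grid and to sample fast. The primal-dual gradient (PDG) controller of Moriyasu, Kawaguchi and Kashima [1], a sampled-data form of instant MPC [2], takes this far. One update costs about a microsecond, and the sampling period $\Delta t$ in their experiments is 100 to 1000 times shorter than the prediction step $\Delta\tau$.

This raises a question that precedes the choice of solver. The controller in [1] approximates the law that solves the coarse problem at every sample, and the standard theory does not say that this law is stable. That theory shifts the previous plan by one node, whereas the plant has moved only a small fraction of the way to the next node. The certificate in [1] avoids the shift by using dissipativity of the plant. Its authors name this dependence and the lack of exact constraint satisfaction as the remaining limitations. The shift is also lost in move blocking [3] and on nonuniform grids [4].

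Earlier work follows two routes. The first treats discretization, sampling or incomplete optimization as a small perturbation of an ideal loop [5–8]. In particular, Gautam and Nicotra [6] separate the two periods and give sufficient conditions for stability, in which the grid must be fine enough for the problem at hand. The second route restores the shift by a special design. Blanchini, Miani and Pellegrino [9] predict with a uniform forward Euler model whose step is independent of the sampling period. Muehlebach and D'Andrea [10] use shift-invariant basis functions. These results are sufficient conditions. They do not tell us whether a more accurate model could have the same guarantees.

For an individual constrained MPC loop, global stability is undecidable [11]. We show that a simple exact answer exists when a prediction model is required to work for all convex costs, or for all polytopic constraints, on coupled copies of the plant. The contributions are as follows.

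- For nondegenerate one-step and collocation predictors, stability for all smooth strongly convex costs is equivalent to three sign conditions on one matrix (Theorem 2). They say that a plan can be shifted by a random number of nodes and averaged. The shift argument, in this form, is thus necessary as well as sufficient. Theorem 1 gives the weaker exact condition that excludes unstable poles for all quadratic costs.
- A nondegenerate uniform one-step model other than Euler has a single quadratic cost that destabilizes it for all sufficiently long horizons and all positive semidefinite terminal weights (Theorem 3).
- For arbitrary linear predictors, preservation of feasibility is equivalent to a Markov shift (Theorem 4). This forces a sharp first-order loss of accuracy (Theorem 5).
- In the nominal setting and from a feasible initial plan, the same shift gives an iteration-free safeguard for the PDG controller (Proposition 1).

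Sufficiency rests on the convexity idea of [9]. The main new part is necessity. Its proof builds costs by convex interpolation [12], a tool used in [13] to produce cycles of the heavy-ball method. The sign pattern that emerges is that of the multipliers in [14]. Our two conditions are analogues of algebraic stability [15] and unconditional positivity [16] for numerical integrators.

Section 2 formulates the problem and Section 3 collects the assumptions and lemmas. Section 4 contains the results, Section 5 gives explicit examples, and Section 6 concludes.

**Notation.** We write $\mathrm{Sym}(M)=(M+M^\top)/2$, $[x;u]$ for a stacked vector, $\mathbf 1$ for the column of ones, and $e_0$ for the row $(1,0,\dots,0)$. Nodes are indexed by $j=0,\dots,N-1$. For an array of vectors $w=(z_0,\dots,z_{N-1})$, a row $c$ and an $N\times N$ matrix $Q$, we set $cw=\sum_jc_jz_j$ and $(Qw)_j=\sum_iQ_{ji}z_i$. A matrix or row is *substochastic* if it is nonnegative with row sums at most one. The class $\mathcal F_{\sigma,\rho}$ consists of the $\sigma$-strongly convex functions $\ell$ with $\rho$-Lipschitz gradient, $\ell(0)=0$ and $\nabla\ell(0)=0$. The union over $0<\sigma\le\rho$ is $\mathcal F$.

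## 2 Problem Statement

The plant is
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m .$$
With a zero-order hold of period $\Delta t$, it becomes $x(k+1)=A_{\rm d}x(k)+B_{\rm d}u(k)$, where $A_{\rm d}=e^{A\Delta t}$ and $B_{\rm d}=\int_0^{\Delta t}e^{At}B\,dt$.

A *plan* is an array $w$ of $N$ nodes $z_j=[x_j;u_j]$. We put $f_j=Ax_j+Bu_j$ and denote the arrays of the $x_j,u_j,f_j$ by $\mathbf x,\mathbf u,\mathbf f$. A *predictor* is a linear space $\mathcal W$ of plans, together with a column $h$ of weights $h_j>0$. Let $H=\mathrm{diag}(h)$.

**Problem 1** (Optimal control problem).
$$\operatorname*{minimize}_{w\in\mathcal W}\ J(w)=\sum_{j=0}^{N-1}h_j\,\ell(z_j)\quad\text{s.t.}\quad x_0=x,\quad z_j\in\mathcal Z\ \ \text{for all }j .$$

The optimal value is $V(x)$. At each sample the controller applies the optimal $u_0$ and holds it. The constraint $z_j\in\mathcal Z$ is absent until Section 4.3.

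We ask a predictor to work for $d$ copies of the plant, for every $d\ge1$. Each copy is predicted separately, so the plan space is $\mathcal W^d$. The cost $\ell$ and the set $\mathcal Z$ are defined on $\mathbb R^{d(n+m)}$ and may couple all states and inputs. This is the problem obtained by applying any of the usual discretizations to the plant $(I_d\otimes A,\,I_d\otimes B)$, whose matrices we again call $A,B$.

## 3 Preliminaries

### 3.1 Assumptions

**Assumption 1.** The pair $(A,B)$ is controllable, $\operatorname{rank}B=m$, and $N\ge n+1$.

We consider two families of predictors.

**Definition 1** (One-step predictor). The plans satisfy
$$x_{j+1}=x_j+\Gamma_jf_j\quad(j=0,\dots,N-1),\qquad x_N=0, \tag{1}$$
with matrices $\Gamma_j\in\mathbb R^{n\times n}$.

Exact discretization with steps $\tau_j$ has $\Gamma_j=\int_0^{\tau_j}e^{At}dt$. A Runge–Kutta method with held input has a $\Gamma_j$ that is a rational function of $A$. Forward Euler has $\Gamma_j=\tau_jI$.

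**Definition 2** (Collocation predictor). The plans satisfy
$$\mathbf f=D\mathbf x, \tag{2}$$
where $D\in\mathbb R^{N\times N}$ is invertible and $(e_0,D)$ is observable.

Here $D$ is a differentiation matrix that includes the terminal condition. Observability excludes nodes that have no connection to the first one. Forward Euler with any nonzero steps also belongs to this family, with nonzero entries
$$D_{jj}=-1/\tau_j,\qquad D_{j,j+1}=1/\tau_j . \tag{3}$$

We call node quantities *independent on* a space of plans if no nontrivial scalar combination of them vanishes on the whole space.

**Assumption 2.** The predictor is a collocation predictor, or it is a one-step predictor with $N\ge n+2$ and the following properties.

a) All $\Gamma_j$ and $I+\Gamma_jA$ are invertible. The $\Gamma_j$ are all equal, or they all commute with $A$.

b) The node $z_0$ takes every value on $\mathcal W$, and $x_2,\dots,x_{N-1}$ are independent on the plans with $z_0=0$.

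**Remark 1.** Given (a), condition (b) holds if all $\Gamma_j$ equal $\Gamma$ and $(I+\Gamma A,\Gamma B)$ is controllable. For exact discretization and for any consistent Runge–Kutta method, (a) and (b) hold for almost all step sequences. Appendix 3 verifies both facts.

### 3.2 Markov Predictors

**Definition 3.** A matrix $Q\in\mathbb R^{N\times N}$ is *Markov* for the weights $h$ if
$$Q_{ji}\ge0\ \ (i\ne j),\qquad Q\mathbf 1\le0,\qquad h^\top Q\le0 . \tag{4}$$
A *Markov predictor* is a collocation predictor whose matrix $D$ is Markov.

The first two conditions say that $Q$ generates a Markov chain on the nodes, which may be absorbed at an extra node representing the origin. The third says that $h$ is subinvariant. For the Euler matrix (3), condition (4) reads
$$\tau_j>0,\qquad h_0/\tau_0\le h_1/\tau_1\le\dots\le h_{N-1}/\tau_{N-1}. \tag{5}$$
The natural weights $h_j=\tau_j$ satisfy it on every grid.

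**Lemma 1.** Let $D$ be invertible and Markov. There is $c_1>0$, depending only on $D$ and $h$, such that
$$\nabla J(w)^\top Dw\le-c_1\sigma\|w\|^2$$
for every $d$, every $\ell\in\mathcal F_{\sigma,\rho}$ and every array $w$.

*Proof.* Put $\kappa=-D\mathbf 1\ge0$. Then $(Dw)_j=\sum_{i\ne j}D_{ji}(z_i-z_j)+\kappa_j(0-z_j)$. Applying strong convexity to each difference gives
$$\nabla J(w)^\top Dw\le\sum_i(h^\top D)_i\,\ell(z_i)-\frac\sigma2\sum_jh_j\Big(\sum_{i\ne j}D_{ji}\|z_i-z_j\|^2+\kappa_j\|z_j\|^2\Big).$$
The first sum is nonpositive. The second is a fixed quadratic form on $\mathbb R^N$, summed over the coordinates of the nodes. It vanishes only if $Dw=0$, so it is positive definite. ∎

### 3.3 Recombination of Nodes

For real $\lambda$, define
$$\mathcal W_\lambda=\{w\in\mathcal W: f_0=\lambda x_0\},\qquad \mathcal K=\{w\in\mathcal W:x_0=0\}.$$
The first input of a plan in $\mathcal W_\lambda$ moves the state radially outward if $\lambda>0$ and holds it still if $\lambda=0$. The space $\mathcal K$ consists of the admissible variations in Problem 1. The next two lemmas describe the variations that can be formed from a plan's own nodes. They are proved in Appendices 1 and 2.

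**Lemma 2.** Consider a collocation predictor under Assumption 1, and let $\lambda\in\mathbb R$ not be an eigenvalue of $D$.

a) The node $z_0$ takes every value on $\mathcal W$, and $z_0,\dots,z_{N-1}$ are independent on $\mathcal W_\lambda$.

b) If $Q\mathcal W_\lambda\subset\mathcal K$, then $Q=\gamma(D-\lambda I)$ for a scalar $\gamma$.

**Lemma 3.** Consider a one-step predictor under Assumption 1, with $N\ge n+2$ and properties (a), (b) of Assumption 2.

a) The nodes $z_0,\dots,z_{N-1}$ are independent on $\mathcal W_\lambda$ for every real $\lambda$.

b) If $\Gamma_0$ is not a multiple of $I$, then $x_0,\dots,x_{N-1}$ are independent on $\mathcal W_\lambda$ for all but finitely many $\lambda$.

c) Suppose that for every $\lambda>0$ there is $Q\ne0$ with $Q\mathcal W_\lambda\subset\mathcal K$ and $\mathrm{Sym}(HQ)\preceq0$. Then every $\Gamma_j$ is a multiple of $I$.

## 4 Method

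### 4.1 Construction of Destabilizing Costs

Given a subspace $\mathcal V\subset\mathcal W$ of dimension $d$, assign the elements of a basis to $d$ copies of the plant. We call the resulting $w\in\mathcal W^d$ the *generic plan* of $\mathcal V$. By linearity, $cw=0$ holds exactly when the same relation holds throughout $\mathcal V$. Likewise, $Qw\in\mathcal K^d$ holds exactly when $Q\mathcal V\subset\mathcal K$.

Under Assumptions 1 and 2, the generic plan of $\mathcal W_\lambda$ satisfies
$$f_0=\lambda x_0,\qquad x_0\ne0 . \tag{6}$$
Indeed, $z_0$ is free on $\mathcal W$, and the equation $Ax+Bu=\lambda x$ has a nonzero solution. That solution has $x\ne0$ because $B$ is injective. We now ask whether some cost makes this plan optimal.

**Lemma 4.** Suppose the nodes are independent on $\mathcal V$, and let $w$ be its generic plan.

a) Either $w$ solves Problem 1 at its initial state for some positive definite quadratic $\ell$, or there is $Q\ne0$ with $Q\mathcal V\subset\mathcal K$ and $\mathrm{Sym}(HQ)\preceq0$.

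b) Either $w$ solves Problem 1 at its initial state for some $\ell\in\mathcal F$, or there is a Markov matrix $Q\ne0$ with $Q\mathcal V\subset\mathcal K$.

*Proof.* By convexity, $w$ is optimal if and only if the gradients $g_j=\nabla\ell(z_j)$ satisfy
$$\sum_jh_jg_j^\top\delta_j=0\qquad\text{for all }\delta\in\mathcal K^d . \tag{7}$$

(a) For $\ell(z)=\frac12z^\top Gz$, condition (7) says that $G$ is orthogonal to the linear space of matrices
$$S(\delta)=\mathrm{Sym}\Big(\sum_jh_j\delta_jz_j^\top\Big),\qquad\delta\in\mathcal K^d .$$
If no $G\succ0$ has this property, separation gives a $\delta$ with $0\ne S(\delta)\preceq0$.

Let $y$ be orthogonal to all $z_j$. Then $y^\top S(\delta)y=0$, so $S(\delta)y=0$, that is, $\sum_jh_j(\delta_j^\top y)z_j=0$. The $z_j$ are linearly independent, so every $\delta_j^\top y$ vanishes. Hence $\delta=Qw$ for some $Q\neq0$. With the injective matrix $Z=[z_0\ \cdots\ z_{N-1}]$, we have $S(\delta)=Z\,\mathrm{Sym}(HQ)Z^\top$. Thus $\mathrm{Sym}(HQ)\preceq0$.

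(b) Add an index $*$ with $z_*=0$, $g_*=0$ and $\varphi_*=0$. We seek numbers $\varphi_j$ and vectors $g_j$ that satisfy (7) and
$$\varphi_b-\varphi_a-g_a^\top(z_b-z_a)>0\qquad\text{for all }a\ne b\text{ in }\{0,\dots,N-1,*\}. \tag{8}$$

Suppose they exist. By [12], finite data are the values and gradients of a convex function with $L$-Lipschitz gradient whenever each left-hand side of (8) is at least $\|g_a-g_b\|^2/(2L)$. Subtract the values and gradients of $\frac\sigma2\|z\|^2$ from the data. For small $\sigma>0$ the inequalities stay strict, so this criterion holds for large $L$. Adding the quadratic back gives $\ell\in\mathcal F$ for which $w$ is optimal.

Suppose they do not exist. Gordan's theorem gives $\pi_{ab}\ge0$, not all zero, such that the corresponding combination of the left-hand sides of (8) vanishes for all $\varphi$ and all $g$ satisfying (7). The coefficient of $\varphi_j$ gives
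$$\sum_a\pi_{aj}=\sum_b\pi_{jb}. \tag{9}$$
Define $Q_{ji}=\pi_{ji}/h_j$ for $i\ne j$ and $Q_{jj}=-\sum_b\pi_{jb}/h_j$. Then $(Q\mathbf 1)_j=-\pi_{j*}/h_j$, and (9) gives $(h^\top Q)_j=-\pi_{*j}$. So $Q$ is Markov, and $Q=0$ would force $\pi=0$. The remaining terms give $\sum_jh_jg_j^\top(Qw)_j=0$ for every $g$ satisfying (7). Therefore $Qw\in\mathcal K^d$. ∎

### 4.2 Stability Conditions

For a quadratic cost the control law is linear, $u=Kx$. If $A+BK$ has an eigenvalue with positive real part, the sampled-data loop is unstable for all small $\Delta t$, because $(A_{\rm d}+B_{\rm d}K-I)/\Delta t\to A+BK$.

**Theorem 1** (Quadratic costs). Under Assumptions 1 and 2, the following are equivalent for the unconstrained problem.

a) For every $d$ and every positive definite quadratic $\ell$, the matrix $A+BK$ has no eigenvalue with positive real part.

b) The predictor has the form (2) with $\mathrm{Sym}(HD)\preceq0$.

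For a one-step predictor, these conditions force $\Gamma_j=\tau_jI$ for all $j$. If (2) holds with $\mathrm{Sym}(HD)\preceq-\varepsilon e_0^\top e_0$ for some $\varepsilon>0$, then $A+BK$ is Hurwitz for all such costs.

*Proof.* Suppose (2) holds, and let $w$ be optimal at $x$ for $\ell(z)=\frac12z^\top Gz$. The array $Dw$ is a plan with initial state $f_0$. Hence $V(x+sf_0)\le J(w+sDw)$ for all real $s$, with equality at $s=0$. Along $\dot x=(A+BK)x$, this gives
$$\dot V=\sum_{i,j}\mathrm{Sym}(HD)_{ji}\,z_j^\top Gz_i . \tag{10}$$
Since $V$ is a positive definite quadratic form, (b) implies (a), and the last assertion follows too.

Now assume (a). By (6), no positive definite quadratic cost makes the generic plan of $\mathcal W_\lambda$ optimal for any $\lambda>0$. For a one-step predictor, Lemmas 3(a), 4(a) and 3(c) then give $\Gamma_j=\tau_jI$ with $\tau_j\ne0$. So the predictor has the form (2) in either case.

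Let $\mu_-$ and $\mu_+$ be the least and greatest eigenvalues of $H^{-1/2}\mathrm{Sym}(HD)H^{-1/2}$, and suppose $\mu_+>0$. If $\mu_->0$, then (10) makes $V$ grow exponentially, contrary to (a). Otherwise choose $\lambda\in(0,\mu_+)$ that is not an eigenvalue of $D$. Lemmas 4(a) and 2 give $\gamma\ne0$ with $\gamma\,\mathrm{Sym}(H(D-\lambda I))\preceq0$. This matrix is indefinite because $\mu_-<\lambda<\mu_+$, a contradiction. ∎

The main result replaces quadratic costs by smooth strongly convex ones.

**Theorem 2** (Convex costs). Under Assumptions 1 and 2, the following are equivalent for the unconstrained problem.

a) There is $c>0$ such that the sampled-data loop is globally exponentially stable for every $d$, every $0<\sigma\le\rho$, every $\ell\in\mathcal F_{\sigma,\rho}$ and every $0<\Delta t\le c\,\sigma/\rho$.

b) For every $d$ and every $\ell\in\mathcal F$, there are arbitrarily small $\Delta t$ for which all closed-loop trajectories converge to the origin.

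c) The predictor is Markov.

For a one-step predictor, (c) means that it is forward Euler and satisfies (5). If (c) fails, then either some quadratic cost makes the loop unstable for all small $\Delta t$, or some $\ell\in\mathcal F$ creates a nonzero closed-loop equilibrium for every $\Delta t$.

*Proof.* Clearly (a) implies (b), and (b) excludes both kinds of failure in the last sentence.

Suppose that neither failure occurs. By Theorem 1, the predictor has the form (2) with $\operatorname{tr}(HD)\le0$, and $D$ is the Euler matrix (3) in the one-step case. The generic plan of $\mathcal W_0$ has $x_0\ne0$ and $Ax_0+Bu_0=0$. If it were optimal for some $\ell\in\mathcal F$, then $x_0$ would be an equilibrium for every $\Delta t$. Lemmas 4(b) and 2 therefore give a nonzero Markov matrix $Q=\gamma D$.

By (4), each row of $Q$ is zero or has a negative diagonal entry. Hence $\gamma\operatorname{tr}(HD)=\operatorname{tr}(HQ)<0$, so $\gamma>0$ and $D$ is Markov. This proves (b)⇒(c) and the last sentence.

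Assume (c). The constants below depend only on $A,B,D,h$. By Lemma 2(a), there is a linear map $L$ that sends each state to a plan starting there. We apply it to each copy, so its norm does not depend on $d$. Let $w$ be optimal at $x$ and let $\Delta t\le1$. The next state is $x^+=x+\Delta t f_0+r$, with $\|r\|\le C_1\Delta t^2\|w\|$. The plan
$$w^+=w+\Delta t\,Dw+Lr$$
starts at $x^+$. Smoothness, $\nabla J(0)=0$ and Lemma 1 give
$$V(x^+)\le J(w^+)\le V(x)-\big(c_1\sigma\Delta t-C_2\rho\Delta t^2\big)\|w\|^2 .$$
Take $c=\min\{1,c_1/(2C_2)\}$ and $\Delta t\le c\sigma/\rho$. Since $V(x)\le\frac\rho2(\max_jh_j)\|w\|^2$, we obtain
$$V(x^+)\le\big(1-c_2(\sigma/\rho)\Delta t\big)V(x)$$
for some $c_2>0$. Moreover, $\frac\sigma2(\min_jh_j)\|w\|^2\le V(x)\le J(Lx)\le C_3\rho\|x\|^2$, and the state during the sampling interval is bounded by $C_4\|w\|$. This proves (a). ∎

The failure of other one-step models is not caused by the terminal equality or by a short horizon.

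**Theorem 3** (Terminal costs and long horizons). Let $(A,B)$ be controllable with $\operatorname{rank}B=m$. Let $\Gamma$ and $I+\Gamma A$ be invertible, let $(I+\Gamma A,\Gamma B)$ be controllable, and suppose that $\Gamma$ is not a multiple of $I$. On $d=(n+2)m-n$ copies there are a positive definite quadratic $\ell$ and a number $\Delta t_1>0$ with the following property. The controller that minimizes
$$\sum_{j<N}\ell(z_j)+x_N^\top P_{\rm f}\,x_N\qquad\text{s.t.}\quad x_0=x,\quad x_{j+1}=x_j+\Gamma f_j$$
gives an unstable loop for every $N\ge n+2$, every $P_{\rm f}\succeq0$ and every $0<\Delta t\le\Delta t_1$, with or without the constraint $x_N=0$.

*Proof.* Consider (1) with $n+2$ nodes. Its plans are determined by their inputs through backward recursion, so $\dim\mathcal W=(n+2)m$. By Remark 1 and controllability, $\dim\mathcal W_\lambda=d$. By Lemma 3(b), there is $\lambda>0$ for which the generic plan $\bar w$ of $\mathcal W_\lambda$ has linearly independent states. Hence some matrix $\bar K$ satisfies $\bar u_j=\bar K\bar x_j$ for all $j$. Set
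$$\ell(z)=\|u-\bar Kx\|^2+\varepsilon\|x\|^2,\qquad0<\varepsilon\le1 .$$

Let $K$ be the optimal gain for any horizon and terminal condition in the statement. A plan with $n+2$ nodes, padded with zeros, is admissible and has zero terminal cost. Comparing with $\bar w$, and with a fixed linear choice of plan from each state, gives
$$\|(K-\bar K)\bar x_0\|^2\le C\varepsilon,\qquad\|K-\bar K\|^2\le C,$$
where $C$ does not depend on $\varepsilon$, $N$ or the terminal condition.

Thus $M=(A_{\rm d}+B_{\rm d}K-I)/\Delta t$ is uniformly bounded for $\Delta t\le1$, and $(M-\lambda I)\bar x_0=O(\sqrt\varepsilon+\Delta t)$. It follows that $\det(M-\lambda I)=O(\sqrt\varepsilon+\Delta t)$ uniformly. For small $\varepsilon$ and $\Delta t$, some eigenvalue of $M$ lies within $\lambda/2$ of $\lambda$. Then $I+\Delta tM$ has an eigenvalue of modulus greater than one. ∎

The instability persists under stage or terminal constraints that contain the origin in their interior, since these are inactive near the origin.

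### 4.3 Recursive Feasibility and Its Price

In this subsection $\Delta t$ is fixed and $\mathcal W$ is *any* linear space of plans. It may depend on the plant and on $\Delta t$, but not on $\mathcal Z$. This includes move blocking, splines and basis expansions, with every constraint check counted as a node. Assumptions 1 and 2 are not needed.

Let $\mathcal X(\mathcal Z)$ be the set of states at which Problem 1 is feasible. We say that the predictor *preserves feasibility* if the following holds for every $d$ and every polytope $\mathcal Z$ with the origin in its interior. For each $x\in\mathcal X(\mathcal Z)$, there is $u$ with $[x;u]\in\mathcal Z$ and $A_{\rm d}x+B_{\rm d}u\in\mathcal X(\mathcal Z)$. Recursive feasibility on $\mathcal X(\mathcal Z)$ requires this property, whatever cost is used.

**Theorem 4.** A predictor preserves feasibility if and only if there are a substochastic row $a$ and a substochastic matrix $P$ such that $P\mathcal W\subset\mathcal W$ and, on $\mathcal W$,
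$$a\mathbf x=x_0,\qquad e_0P\mathbf x=A_{\rm d}x_0+B_{\rm d}(a\mathbf u). \tag{11}$$

*Proof.* Given such $a,P$ and a feasible plan $w$, the point $aw$ and the nodes of $Pw$ lie in $\mathcal Z$. This proves sufficiency.

Conversely, let $w$ be the generic plan of $\mathcal W$, and let $\mathcal Z_0$ be the convex hull of its nodes and the origin. Apply the property to $\mathcal Z_0+[-\varepsilon,\varepsilon]^{d(n+m)}$ and let $\varepsilon\to0$. By compactness, there are a point $[x_0;u]\in\mathcal Z_0$ and a plan $w^+$ that starts at $A_{\rm d}x_0+B_{\rm d}u$ and has its nodes in $\mathcal Z_0$. Thus $[x_0;u]=aw$ and $w^+=Pw$ with $a,P$ substochastic. Since $w$ is generic, the claimed relations hold on $\mathcal W$. ∎

This is a relative of the nonnegative-matrix tests for invariant polyhedra [17]. An example is the *sampled Euler predictor*
$$x_{j+1}=x_j+\frac{\tau_j}{\Delta t}\big(A_{\rm d}x_j+B_{\rm d}u_j-x_j\big),\qquad x_N=0,\qquad\tau_j\ge\Delta t. \tag{12}$$
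It tends to forward Euler as $\Delta t\to0$. Take $a=e_0$ and, with $z_N=0$,
$$(Pw)_j=\Big(1-\frac{\Delta t}{\tau_j}\Big)z_j+\frac{\Delta t}{\tau_j}\,z_{j+1}. \tag{13}$$
Equation (12) says that $A_{\rm d}x_j+B_{\rm d}u_j=(P\mathbf x)_j$ for all $j$. This gives $P\mathcal W\subset\mathcal W$ and (11).

We next measure the accuracy that any such predictor can reach. Consider the double integrator $\dot p=v$, $\dot v=u$, braking before a wall:
$$\mathcal Z_{\rm b}=\{p\le0,\ v\ge0,\ -1\le u\le0\}.$$
The true braking distance is $v^2/2$ when $v$ is a multiple of $\Delta t$.

**Theorem 5** (Sharp accuracy barrier). If a predictor with $N$ nodes preserves feasibility for the double integrator, then every $[p;v]\in\mathcal X(\mathcal Z_{\rm b})$ satisfies
$$-p\ \ge\ \Big(1+\frac1N\Big)\frac{v^2}2-\frac{v\,\Delta t}2 . \tag{14}$$
For each $v\ge N\Delta t$, the predictor (12) with $\tau_j=v/N$ attains equality.

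The argument is a counterpart of the Aldous–Shepp bound on the variance of Markov absorption times [18].

*Proof.* Assume $v>0$ and let $w$ be a feasible plan. By Theorem 4, $[p(k);v(k);u(k)]=aP^kw$ is a trajectory of the sampled plant that starts at $[p;v]$ and stays in $\mathcal Z_{\rm b}$. We have $p(k+1)-p(k)=\frac{\Delta t}2(v(k)+v(k+1))$. Since $p(k)\le0$ and $v(k)\ge0$, it follows that $v(k)\to0$ and
$$-p\ge\Delta t\sum_{k\ge0}v(k)-\frac{v\Delta t}2 . \tag{15}$$

Discard the nodes that have zero weight in every row $aP^k$. No remaining row of $P$ puts weight on them. Define $s=-\Delta t\sum_{k\ge0}P^k\mathbf u\ge0$. Then $aP^ks=v(k)$, so $s$ is finite, and
$$Ps=s+\Delta t\,\mathbf u\ge s-\Delta t\,\mathbf 1 .$$

Let $r_1<\dots<r_M$, with $M\le N$, be the distinct positive entries of $s$, and put $r_0=0$. Let $\psi$ be the continuous function on $[0,r_M]$ with $\psi(0)=0$ and slope $r_i$ on $[r_{i-1},r_i]$. It is convex, and $s_j$ is a subgradient at $s_j$. Apply the subgradient inequality, placing the missing mass of each row of $P$ at zero. With $\psi$ acting entrywise, this gives
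$$(P\psi(s))_j\ge\psi(s_j)+s_j\big((Ps)_j-s_j\big)\ge\psi(s_j)-\Delta t\,s_j .$$
Multiply by $aP^k$ and sum over $k$. Since $0\le aP^k\psi(s)\le r_Mv(k)\to0$, Jensen's inequality yields
$$\Delta t\sum_{k\ge0}v(k)\ge a\psi(s)\ge\psi(as)=\psi(v).$$

The points $r_i$ divide $[0,v]$ into at most $N$ intervals, of lengths $l_i$. On each of them the slope of $\psi$ is at least the right endpoint. Hence
$$\psi(v)\ge\frac{v^2}2+\frac12\sum_il_i^2\ge\Big(1+\frac1N\Big)\frac{v^2}2 .$$
Together with (15), this proves (14).

For equality, take $u_j=-1$ in (12). Then $v_j=v(1-j/N)$ and $p_{j+1}-p_j=(v/N)(v_j-\Delta t/2)\ge0$. These increments sum to the right-hand side of (14). ∎

### 4.4 An Iteration-Free Controller

The shift (13) provides a feasible fallback at every sample, so the safeguard principle of [19] becomes available on a coarse grid. Use the predictor (12) with $h_j=\tau_j\ge2\Delta t$, and put $T=\sum_j\tau_j$. Let $\mathcal Z=\{z:g(z)\le0\}$, where $g$ has finitely many convex components and $g(0)\le0$. The controller stores a feasible plan $w(k)$ with nodes $z_j$.

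**Algorithm 1** (One sampling instant).

1. Take any plan $y$ that satisfies (12) and starts at $x(k)$. One choice is a single PDG update of [1], at any gain, followed by the closed-form equality projection of [1].
2. Let $\theta$ be the least of the numbers $-g_i(z_j)/(g_i(y_j)-g_i(z_j))$ over all $i,j$ with $g_i(y_j)>0$. Set $\theta=1$ if there are none.
3. Let $\hat w$ be whichever of $w(k)$ and $(1-\theta)w(k)+\theta y$ has the smaller cost $J$.
4. Apply $u(k)=\hat u_0$ and set $w(k+1)=P\hat w$.

Steps 2–4 need $O(N)$ evaluations of $g$ and $\ell$, independently of $\Delta t$.

**Proposition 1.** Let $\ell\in\mathcal F_{\sigma,\rho}$, let the plant model be exact, and let $w(0)$ be a feasible plan starting at $x(0)$. For any linear plant and any choices in Step 1, the pairs $z(k)=[x(k);u(k)]$ lie in $\mathcal Z$ and satisfy
$$\frac{\sigma\tau_0}2\|z(k)\|^2\le\Big(1-\frac{\sigma\Delta t}{2\rho NT}\Big)^kJ(w(0)).$$
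If the proposal $y$ at time $k$ is feasible, then $\Delta t\sum_{l\ge k}\ell(z(l))\le J(y)$.

*Proof.* Convexity and the choice of $\theta$ make $\hat w$ feasible. By (11) and (13), $P\hat w$ is feasible and starts at $x(k+1)$. Strong convexity in (13), with $1-\Delta t/\tau_j\ge\frac12$, gives
$$J(P\hat w)\le J(\hat w)-\Delta t\,\ell(\hat z_0)-\frac{\sigma\Delta t}4\sum_j\|\hat z_{j+1}-\hat z_j\|^2 .$$
Since $\hat z_N=0$, the last sum is at least $\max_j\|\hat z_j\|^2/N\ge2J(\hat w)/(\rho NT)$. The first bound now follows from $\frac{\sigma\tau_0}2\|z(k)\|^2\le J(\hat w)\le J(w(k))$. Summing the displayed inequality from time $k$ gives the second, because $J(\hat w)\le J(y)$ when $y$ is feasible. ∎

## 5 Examples

### 5.1 Exact Discretization

The mechanism is visible on a single two-state plant. Let $\dot x=i\omega x+u$ with $x,u\in\mathbb C$, and let $0<\omega\Delta\tau<\pi$. Exact discretization has $\Gamma=(e^{i\omega\Delta\tau}-1)/(i\omega)$, which is not real. The disc $|1+\Gamma\lambda|<1$ therefore contains a point $\lambda$ with positive real part.

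Put $b=1+\Gamma\lambda$ and $\tilde u=u-(\lambda-i\omega)x$. The plant is $\dot x=\lambda x+\tilde u$, while the model is $x_{j+1}=bx_j+\Gamma\tilde u_j$. Minimizing $\sum_j|\tilde u_j|^2$ subject to $x_N=0$ gives $|\tilde u_0|\le|b|^{2N-1}|x|/|\Gamma|$. The pole of the fast-sampled loop thus tends to $\lambda$ as $N\to\infty$. For each large $N$, the loop stays unstable after a small term $\varepsilon|x|^2$ is added to the stage cost. This happens however small $\Delta\tau$ is.

Theorem 3 also applies to the DC motor of [1], with $d=2$. That plant is controllable and has distinct real eigenvalues, so its exact model is controllable and $\Gamma$ is not scalar. Two such open-loop stable motors, coupled only by a suitable quadratic cost, are destabilized by solving the coarse problem exactly at a high rate. This is consistent with the certificate of [1], which depends on the cost and concerns a modified dynamical controller.

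### 5.2 Higher-Order Collocation

Apply the trapezoidal rule with two unit steps to $\dot x=u$, with zero terminal state and input. This gives
$$D=\begin{bmatrix}-2&4\\0&-2\end{bmatrix},\qquad h=[\tfrac12;1],\qquad\mathrm{Sym}(HD)=\begin{bmatrix}-1&1\\1&-2\end{bmatrix}\prec0 .$$
By Theorem 1, every positive definite quadratic cost is stabilizing under fast sampling. However, the first row sum of $D$ is positive, so $D$ is not Markov. One soft constraint exposes this. Take
$$\ell(x,u)=\tfrac12(x^2+u^2)+10\max\{0,\ x-\tfrac u4-\tfrac34\}^2 .$$
At $x=1$ the objective is $\frac12\ell(1,4x_1-2)+\ell(x_1,-2x_1)$. Its derivative at $x_1=\frac12$ is $-\frac52+\frac52=0$. The optimal input is therefore $u_0=0$, and the state stays at $1$ forever.

The same gap occurs for Radau collocation of every degree $N\ge\max\{3,n+1\}$. Let $0=t_0<\dots<t_{N-1}<T$ and $h_j$ be the Radau quadrature, which is exact up to degree $2N-2$. Let $D$ differentiate the polynomials $q$ of degree at most $N$ with $q(T)=0$. This matrix is invertible, since $q'$ cannot vanish at all nodes unless $q=0$.

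To check observability, take an eigenvector with eigenvalue $\mu\ne0$ and $q(0)=0$. The polynomial $q'-\mu q$ vanishes at the nodes, so it is orthogonal on $[0,T]$ to all polynomials of degree at most $N-2$. Integration by parts shows the same for $q$. As $q$ is divisible by $t(T-t)$, this forces $q=0$.

Next, $qq'$ is a nonnegative multiple of $t\prod_{j\ge1}(t-t_j)^2$ plus a polynomial of degree at most $2N-2$. Hence
$$\sum_jh_jq(t_j)q'(t_j)\le\int_0^Tqq'\,dt=-\tfrac12q(0)^2 .$$
By Theorem 1, all positive definite quadratic costs are stabilizing under fast sampling.

Finally, $q=t^2(T-t)$ gives $\sum_{i\ge1}D_{0i}q(t_i)=0$ with every $q(t_i)>0$. By observability these $D_{0i}$ are not all zero, so one of them is negative. By Theorem 2, some smooth strongly convex cost on copies of the plant creates a nonzero equilibrium.

## 6 Conclusion

For nondegenerate one-step and collocation predictors, fast-sampling stability for all smooth strongly convex costs on copies of the plant holds exactly when the predictor is Markov. Forward Euler is the only such one-step scheme. For arbitrary linear predictors, preservation of feasibility also forces a Markov shift, and at any given speed $v\ge N\Delta t$ no such predictor has a shorter braking distance than Euler with the same number of nodes.

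The necessity statements concern all costs, including those that couple states, inputs and copies. A particular cost can still be stable with another predictor. The stability classification does not cover schemes that evaluate the cost between their nodes, and the accuracy barrier does not cover moving grids or predictors tailored to one constraint set. Proposition 1 assumes an exact model and enforces constraints only at the sampling instants. Natural next questions are the classification for costs that separate states from inputs, and the largest ratio $\rho/\sigma$ that a given non-Markov predictor tolerates.

## Appendix 1. Proof of Lemma 2

We use the Brunovský form [20]. For a controllable pair $(A,B)$ with $\operatorname{rank}B=m$, there are positive integers $\nu_1,\dots,\nu_m$ with sum $n$, and linear coordinates $y_{i,t}$ of $z=[x;u]$, $0\le t\le\nu_i$, with two properties. Those with $t<\nu_i$ are coordinates of $x$. The $(i,t)$ coordinate of $Ax+Bu$ is $y_{i,t+1}$.

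Apply this to $(A-\lambda I,B)$ and put $E=D-\lambda I$. By (2), the plans are exactly the arrays in which the column of values of $y_{i,t}$ is $E^t\xi_i$, with arbitrary $\xi_i\in\mathbb R^N$. The rows $e_0,\dots,e_0E^{N-1}$ are independent by observability. Since $\nu_i\le N-1$, the node $z_0$ takes every value. As $E$ is invertible, $e_0E,\dots,e_0E^N$ are independent too.

Keep only the first chain, with $\nu=\nu_1$ and $\xi=\xi_1$, and set the others to zero. The plan lies in $\mathcal W_\lambda$ exactly when $\xi$ lies in
$$\mathcal N=\{\xi:e_0E^t\xi=0,\ t=1,\dots,\nu\}.$$

*Claim. A row $c$ that annihilates $E^t\mathcal N$ for $t=0,\dots,\nu-1$ is a multiple of $e_0E$.*

Each $cE^t$ lies in the span of $e_0E,\dots,e_0E^\nu$. If $c\ne0$, write $c=\sum_{s=1}^r\alpha_se_0E^s$ with $\alpha_r\ne0$ and $r\le\nu$. If $r\ge2$, the choice $t=\nu+1-r$ puts $e_0E^{\nu+1}$ in that span. This is impossible because $\nu+1\le N$, and the claim follows.

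Suppose $cw=0$ on $\mathcal W_\lambda$. The claim applies to both $c$ and $cE$. Since $e_0E$ and $e_0E^2$ are independent, $c=0$. This proves (a).

Suppose $Q\mathcal W_\lambda\subset\mathcal K$. For $\xi\in\mathcal N$ and $t<\nu$, the zero initial state and the plan equations give
$$e_0QE^t\xi=0,\qquad(QE-EQ)E^t\xi=0 .$$
By the claim, $e_0Q=\gamma e_0E$ and $QE-EQ=\phi\,e_0E$ for a scalar $\gamma$ and a column $\phi$. The matrix $R=QE^{-1}-\gamma I$ then satisfies $e_0R=0$ and $RE-ER=\phi e_0$. For every $k\ge0$,
$$e_0E^k\phi=\operatorname{tr}\big(E^k(RE-ER)\big)=0 ,$$
so $\phi=0$ by observability. Hence $e_0E^kR=e_0RE^k=0$ for all $k$, which gives $R=0$. This proves (b). ∎

## Appendix 2. Proof of Lemma 3

We first prove an auxiliary fact, writing $f=Ax+Bu$.

*Claim. Let $G\in\mathbb R^{n\times(n+m)}$. Suppose that for infinitely many $\lambda$ there is a scalar $r(\lambda)$ such that $Gz=r(\lambda)x$ whenever $f=\lambda x$. Then $Gz=\alpha x+\beta f$ for all $z$, with scalars $\alpha,\beta$.*

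In Brunovský coordinates for $(A,B)$, let $z^i(\lambda)$ have $y_{i,t}=\lambda^t$ and all other chains zero. It satisfies $f=\lambda x$, and $Gz^i(\lambda)$ is a polynomial vector of degree at most $\nu_i$. Its $(i,0)$ coordinate equals $r(\lambda)$ at infinitely many points. So this coordinate is the same polynomial $r$ for every $i$, and $Gz^i(\lambda)=r(\lambda)x^i(\lambda)$ holds identically. The $(i,\nu_i-1)$ coordinate now gives $\deg r\le1$. Write $r=\alpha+\beta\lambda$. The claimed identity holds on all $z^i(\lambda)$, and these span $\mathbb R^{n+m}$.

Let $\mathcal O$ be the space of plans with $z_0=0$. It lies in every $\mathcal W_\lambda$, and $x_1=0$ on it. By Assumption 2(b),
$$c\mathbf x=0\text{ on }\mathcal W_\lambda\quad\Longrightarrow\quad c_j=0\text{ for }j\ge2 . \tag{16}$$

*Proof of (a).* Let $cw=0$ on $\mathcal W_\lambda$. By (16), $c_1u_1=0$ on $\mathcal O$. There $x_2=\Gamma_1Bu_1$ is not identically zero, so $c_1=0$. Then (6) gives $c_0=0$.

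*Proof of (b).* Suppose that a nontrivial relation $c\mathbf x=0$ holds on $\mathcal W_\lambda$ for infinitely many $\lambda$. By (16) and (6), it has the form $c_0x_0+c_1x_1=0$ with $c_1\ne0$. Thus $\Gamma_0f_0=x_1-x_0$ is a fixed scalar multiple of $x_0$ on $\mathcal W_\lambda$. Since $z_0$ is free, the claim gives $\Gamma_0f=\alpha x+\beta f$ for all $z$. An equilibrium with $x\ne0$ gives $\alpha=0$. Since $[A\ B]$ is onto, $\Gamma_0=\beta I$.

*Proof of (c).* Use only those $\lambda>0$ for which $I+\lambda\Gamma_0$ is invertible, and fix a matrix $Q=Q(\lambda)$ for each. On $\mathcal W_\lambda$, the state $x_1=(I+\lambda\Gamma_0)x_0$ is not identically zero. With (16), this shows that $x_1,\dots,x_{N-1}$ are independent on $\mathcal W_\lambda$.

Row $0$ of $Q$ is nonzero. Otherwise $\mathrm{Sym}(HQ)\preceq0$ has a zero in position $(0,0)$, which forces column $0$ of $Q$ to vanish too. Let $j\ge1$ be the first nonzero row. For $w\in\mathcal W_\lambda$, node $j-1$ of the plan $Qw$ is zero, so its next state $\sum_{i\ge1}Q_{ji}x_i$ is zero. Independence makes row $j$ zero, a contradiction.

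Since $e_0Q\mathbf x=0$ on $\mathcal W_\lambda$, part (b) gives $\Gamma_0=\tau_0I$. By (16) and (6), row $0$ is supported on $\{0,1\}$ and $Q_{01}\ne0$. If the $\Gamma_j$ are all equal, the proof is complete. Otherwise they commute with $A$, and we use induction on $j$.

Let $1\le j\le N-1$. Assume that $\Gamma_i=\tau_iI$ for $i<j$. Assume also that, for each $\lambda$, row $j-1$ of $Q$ is supported on $\{0,\dots,j\}$ and $Q_{j-1,j}\ne0$.

*Step 1: $f_j$ is a combination of the states on each $\mathcal W_\lambda$.* The plan equation of $Qw$ at node $j-1$ reads
$$\sum_iQ_{ji}x_i=\sum_{i\le j}Q_{j-1,i}\,(x_i+\tau_{j-1}f_i).$$
For $i<j$ we have $f_i=(x_{i+1}-x_i)/\tau_i$. Solving for $f_j$ gives $f_j=c(\lambda)\mathbf x$ on $\mathcal W_\lambda$, where
$$c_i(\lambda)=\frac{Q_{ji}}{\tau_{j-1}Q_{j-1,j}}\qquad(i>j). \tag{17}$$

*Step 2: such a relation holds on all of $\mathcal W$.* Restriction to $\mathcal O$ shows that $c_i=c_i(\lambda)$ does not depend on $\lambda$ for $i\ge2$. The map $f_j-\sum_{i\ge2}c_ix_i$ vanishes on $\mathcal O$, so it equals $Gz_0$ for some matrix $G$. On $\mathcal W_\lambda$ it equals $\big(c_0(\lambda)+c_1(\lambda)(1+\lambda\tau_0)\big)x_0$. By the claim it is a combination of $x_0$ and $f_0=(x_1-x_0)/\tau_0$. Therefore $f_j=c\mathbf x$ on $\mathcal W$, for suitable constants $c_0,c_1$.

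*Step 3: $\Gamma_j$ is scalar.* Since each $I+\Gamma_iA$ is invertible, (1) can be solved backward from $x_N=0$ for arbitrary inputs. If only $u_i$ is nonzero, all later nodes vanish and
$$x_i=-(I+\Gamma_iA)^{-1}\Gamma_iBu_i\ne0 .$$
Testing $f_j=c\mathbf x$ on these plans for $i=0,\dots,j-1$ in turn gives $c_0=\dots=c_{j-1}=0$. For $i=j$, we have $x_{j+1}=0$ and hence $-\Gamma_j^{-1}x_j=f_j=c_jx_j$. Thus $MB=0$ for
$$M=(\Gamma_j^{-1}+c_jI)(I+\Gamma_jA)^{-1}\Gamma_j .$$
This matrix commutes with $A$, so controllability gives $M=0$. Hence $\Gamma_j=\tau_jI$ with $\tau_j=-1/c_j$.

*Step 4: the next row.* Let $j\le N-2$. Comparing $f_j=c\mathbf x$ with $f_j=(x_{j+1}-x_j)/\tau_j$ on $\mathcal O$ gives $c_{j+1}=1/\tau_j$ and $c_i=0$ for $i>j+1$. By (17), row $j$ of $Q$ is supported on $\{0,\dots,j+1\}$ and $Q_{j,j+1}\ne0$. This completes the induction. ∎

## Appendix 3. Verification of Remark 1

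Suppose that all $\Gamma_j$ equal $\Gamma$ and that the model is controllable. Since $N-1\ge n$, every $x_1$ can be steered to $x_N=0$, so $z_0$ is free.

In Brunovský coordinates for $(I+\Gamma A,\Gamma B)$, each scalar sequence $\xi$ defines a trajectory of the first chain by $y_{1,t}(z_j)=\xi_{j+t}$. Let $\xi$ be a unit pulse at an index $r$ with $\nu_1+1\le r\le N-1$. This gives a plan with $z_0=0$ whose nonzero states are the distinct basis vectors $x_{r-\nu_1+1},\dots,x_r$. Any scalar relation has zero coefficients at these indices. As $r$ varies they cover $2,\dots,N-1$, which proves Assumption 2(b).

For general steps, start the recursion (1) at $x_1=0$ and leave $x_N$ free. Given Assumption 2(a), condition (b) says that the identity
$$\sum_{j=2}^{N-1}c_jx_j=\Lambda x_N\qquad\text{for all }u_1,\dots,u_{N-1}$$
forces the scalars $c_j$ and the matrix $\Lambda$ to vanish. This is a full-rank condition on a matrix whose entries are polynomials in the entries of the $\Gamma_j$.

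For exact discretization and consistent Runge–Kutta methods, $\Gamma_j=\tau_jI+O(\tau_j^2)$ commutes with $A$ and is analytic or rational in $\tau_j$. For small equal steps, (a) holds and the model is controllable, so (b) holds by the first part. The relevant determinants are therefore not identically zero as functions of the steps, and they vanish only on a null set. ∎
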